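# Transfinite Closedness Conditions for the General S-Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a closed proper convex perturbation function with a feasible unperturbed problem, Volle and Barro characterized the validity of the S-procedure by the weak\* closedness of a convex dual set regarding one point. We ask how many passages to limits of bounded nets this closure requires. In every nonreflexive Banach space, one Lipschitz convex constraint can make a finite duality gap close along any prescribed continuous monotone sequence of countable transfinite length. In the same spaces, every countable ordinal is the weak\* order of a dual set, and of a convex body. Convex sets of successor order were constructed by Ostrovskii; the limit case answers a question of Silber. We also find all possible orders in two classes of nonseparable spaces, one of which contains $L^\infty[0,1]$.

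*Keywords:* S-procedure, perturbational duality, closedness regarding a set, weak\* derived sets, reflexivity.

*2020 Mathematics Subject Classification:* 90C46, 46B10, 46N10.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces. Denote by $\Gamma(X,Y)$ the class of proper lower semicontinuous convex functions $F:X\times Y\to\overline{\mathbb R}$ such that $F(\cdot,0)\not\equiv+\infty$. In the terminology of Volle and Barro [14], the $S_F$-procedure is *valid* when

$$F(x,0)\ge 0\quad\forall x\in X \tag{1}$$

implies

$$\exists\lambda\in Y':\quad F(x,y)+\langle\lambda,y\rangle\ge0\quad\forall (x,y)\in X\times Y. \tag{2}$$

Both properties can be read on the convex *dual set*

$$\mathcal F^\#:=\{(x',s)\in X'\times\mathbb R:\ \exists\mu\in Y',\ F^*(x',\mu)\le s\}.$$

For $F\in\Gamma(X,Y)$, its $w^*$-closure is $\operatorname{epi}(F(\cdot,0))^*$ ([14], Section 4). Thus (2) says that $(0,0)$ belongs to $\mathcal F^\#$, and (1) says that it belongs to the closure. The procedure is therefore valid exactly when $\mathcal F^\#$ is $w^*$-closed regarding $\{(0,0)\}$ ([14], Theorem 4.1).

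When $X$ is reflexive, the closure can be computed with sequences. This fact underlies sequential multiplier rules such as those of [6] and [13]. In general one can add to $\mathcal F^\#$ the limits of its bounded nets and then repeat the operation. We study how many repetitions are needed.

For a subset $A$ of a dual Banach space with closed unit ball $B$, put

$$A^{(0)}:=A,\qquad A^{(\beta+1)}:=\bigcup_{n\ge1}\overline{A^{(\beta)}\cap nB}^{\,w^*},\qquad A^{(\gamma)}:=\bigcup_{\beta<\gamma}A^{(\beta)}\quad(\gamma\text{ a limit ordinal}).$$

These are the *weak\* derived sets* of $A$. The set $A^{(1)}$ contains all $w^*$-limits of sequences in $A$, and it consists of them when the predual is separable. If $A$ is convex, then so are its derived sets, and by the Krein–Šmulian theorem they increase strictly until they reach $\overline A^{\,w^*}$. The first ordinal at which they do so is the *order* of $A$.

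**Definition 1.1.** A set $A$ is *$\alpha$-closed regarding* a set $C$ if $A^{(\alpha)}\cap C=A\cap C$. The *dual value of level $\beta$* of $F\in\Gamma(X,Y)$ is
$$v_\beta(F):=\sup\{r\in\mathbb R:\ (0,-r)\in(\mathcal F^\#)^{(\beta)}\}.\qquad\square$$

The number $v_0(F)=\sup_\mu -F^*(0,\mu)$ is the Lagrangian dual value. The numbers $v_\beta(F)$ are nondecreasing in $\beta$, and they are eventually equal to the primal value $\inf(\mathrm P):=\inf_xF(x,0)$.

Derived sets go back to Mazurkiewicz and Banach. For a linear subspace of the dual of a separable space, the order is countable and is never a limit ordinal (Godun [4]). For convex sets, Ostrovskii [8] found an order greater than $1$ in the dual of every nonreflexive space. Silber [12] obtained all finite orders and $\omega+1$ there, and asked whether the order of a convex set can be a countable limit ordinal. Ostrovskii [9] then obtained every countable successor ordinal. His theorem is the closest earlier result known to us. The existence of long chains of derived sets is therefore not new. Our contribution is to compute and prescribe such chains exactly.

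### 1.1. Notation

We regard $X$ as a subspace of its bidual $X''$. In $X'$ and $X''$, closures and compactness refer to the weak\* topologies unless the norm is mentioned. Distances are always taken in norm. The symbols $\operatorname{epi}$, $\operatorname{epi}_s$ and $\delta_C$ denote the epigraph, the strict epigraph and the indicator function of $C$. The adjoint and the second adjoint of an operator $T$ are $T'$ and $T''$.

Let $\mathcal K(X)$ be the family of compact convex subsets of $X''$ that contain $0$. For $K\in\mathcal K(X)$, $x'\in X'$ and $x\in X$, set
$$\sigma_K(x'):=\max_{\xi\in K}\langle\xi,x'\rangle,\qquad d_K(x):=\operatorname{dist}(x,K),\qquad K^\circ:=[\sigma_K\le1].$$
The polar $K^\circ$ is a *convex body*, by which we mean a norm closed convex neighborhood of the origin.

A monotone family of reals indexed by ordinals is *continuous* if its value at each limit ordinal is the limit of the preceding values. We write $\omega_1$ for the first uncountable ordinal and $\kappa^+$ for the successor of a cardinal $\kappa$.

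The classical S-procedure with objective $f:X\to\mathbb R$ and one constraint $g:X\to\mathbb R$ corresponds to $Y=\mathbb R$ and

$$F(x,y)=\begin{cases}f(x)&\text{if }g(x)\le y,\\+\infty&\text{otherwise,}\end{cases}\qquad\qquad \mathcal F^\#=\bigcup_{\lambda\ge0}\operatorname{epi}(f+\lambda g)^*. \tag{3}$$

### 1.2. Main results

The main results are Theorems 3.3, 4.1 and 5.3. In all three, $X$ is nonreflexive.

Theorem 3.3 describes the ways in which a finite duality gap can close in countably many steps. Monotonicity and continuity are the only restrictions on the dual values, even for (3) with $f$ affine and $g$ convex, Lipschitz and coercive. Consequently, for any fixed countable $\alpha\ge1$, $\alpha$-closedness can replace $w^*$-closedness in the criterion of [14] if and only if the space is reflexive (Corollary 3.4).

Theorem 4.1 shows that every countable ordinal, limit ordinals included, is the order of a convex body in $X'$ and of a dual set with $Y=\mathbb R$. This answers Silber's question in every nonreflexive space. The proof does not use [9].

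Theorem 5.3 lists all possible orders in three cases.

| Nonreflexive space $X$ | Orders |
|---|---|
| separable | all $\alpha<\omega_1$ |
| with Corson's property (C), and $X'$ not $w^*$-separable | all $\alpha\le\omega_1$ |
| of density $\kappa$, containing $\ell_1(\kappa)$ | all $\alpha<\kappa^+$ |

The common tool is Proposition 2.1, which converts derived sets into a derivation on compact convex subsets of $X''$. In Section 3 we make this derivation reproduce the Cantor–Bendixson derivation.

**Example 1.2.** On $X=c_0$ take $f(x)=-x_1$ and $g(x)=\sum_n2^{-n}|x_n-x_{n+1}|$. Only $0$ is feasible, so (1) holds. At the indicator vector of $\{1,\dots,N\}$ we have $f=-1$ and $g=2^{-N}$. Hence no multiplier exists, and $v_0(F)=-\infty$ by homogeneity. However, $f(x)+2^ng(x)\ge -x_n$ for all $x$, and the coordinate functionals tend to $0$ weak\*. Thus $v_1(F)=0$, and the gap closes in one step. $\square$

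## 2. Derived sets via the bidual

For $K\in\mathcal K(X)$ define
$$K^{[1]}:=\bigcap_{\varepsilon>0}\overline{\{\xi\in K:\ \operatorname{dist}(\xi,X)\le\varepsilon\}}.$$
Set $K^{[0]}:=K$ and $K^{[\beta+1]}:=(K^{[\beta]})^{[1]}$, and take intersections at limit ordinals. All these sets belong to $\mathcal K(X)$. The least $\beta$ such that $K^{[\beta]}=\{0\}$, if there is one, is the *height* of $K$. The idea of studying a derived set through the position of its polar relative to $X$ goes back, for subspaces, to Dixmier [2].

We say that $A\subset X'\times\mathbb R$ *represents* $K$ if $\operatorname{epi}_s\sigma_K\subset A\subset\operatorname{epi}\sigma_K$. We also put
$$E(K):=\{(x',s):\ \exists\lambda\ge0,\ \langle x',x\rangle\le s+\lambda d_K(x)\ \ \forall x\in X\}.$$
This is the dual set (3) for $f=0$ and $g=d_K$.

**Proposition 2.1.** *Let $K\in\mathcal K(X)$ and let $A$ represent $K$. Then:*

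(a) *$E(K)$ represents $K^{[1]}$.*

(b) *$A^{(1)}=E(K)$.*

(c) *$A^{(\beta)}$ represents $K^{[\beta]}$ for every ordinal $\beta$.*

**Proof.** (a) Let $(x',s)\in E(K)$, with multiplier $\lambda$. If $\xi\in K$ and $\operatorname{dist}(\xi,X)\le\varepsilon$, choose $x\in X$ with $\|\xi-x\|\le2\varepsilon$. Then $\langle\xi,x'\rangle\le s+2\varepsilon(\lambda+\|x'\|)$. Taking closures and letting $\varepsilon\to0$ gives $\sigma_{K^{[1]}}(x')\le s$.

Conversely, let $\sigma_{K^{[1]}}(x')<s$, so that $s>0$. By compactness there is $\varepsilon>0$ such that $\langle\xi,x'\rangle<s$ for all $\xi\in K$ with $\operatorname{dist}(\xi,X)\le\varepsilon$. With $\lambda_0:=\sigma_K(x')/\varepsilon$ we obtain
$$\langle\xi,x'\rangle\le s+\lambda_0\operatorname{dist}(\xi,X)\quad\forall\xi\in K.$$
Hence $\langle x',x\rangle\le s+(\lambda_0+\|x'\|)\|x-\xi\|$ for all $x\in X$ and $\xi\in K$. Taking the infimum over $\xi$ shows that $(x',s)\in E(K)$.

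(b) The set $A$ is norm dense in $\operatorname{epi}\sigma_K$, so these two sets have the same first derived set. For $\lambda>0$ let $k_\lambda:=\sigma_K+\delta_{\lambda B_{X'}}$. Since a convergent net of reals is eventually bounded,
$$A^{(1)}=\bigcup_{\lambda>0}\overline{\operatorname{epi}k_\lambda}.$$
As $K$ is compact, the minimax theorem gives
$$k_\lambda^*(x)=\sup_{\|x'\|\le\lambda}\ \min_{\xi\in K}\langle x-\xi,x'\rangle=\lambda d_K(x)\quad\forall x\in X.$$
The function $k_\lambda$ is proper, convex and nonnegative. The Fenchel–Moreau theorem for the pair $(X',X)$ therefore yields $\overline{\operatorname{epi}k_\lambda}=\operatorname{epi}(\lambda d_K)^*$. The union of these epigraphs is $E(K)$.

(c) We use induction on $\beta$. Parts (a) and (b) give the successor step. At a limit ordinal $\gamma$, compactness gives $\sigma_{K^{[\gamma]}}=\inf_{\beta<\gamma}\sigma_{K^{[\beta]}}$. The union of the preceding derived sets thus represents $K^{[\gamma]}$. $\square$

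**Corollary 2.2.** *Let $K\in\mathcal K(X)$ and define $F_K(x,y):=\inf\{t\ge0:\ d_{tK}(x)\le y\}$ on $X\times\mathbb R$.*

(a) *The closure of $K^\circ$ is the polar of $K\cap X$. For every $\beta$,*
$$[\sigma_{K^{[\beta]}}<1]\subset(K^\circ)^{(\beta)}\subset[\sigma_{K^{[\beta]}}\le1].$$

(b) *$F_K$ is sublinear, belongs to $\Gamma(X,\mathbb R)$, and has dual set $(K^\circ)^{(1)}\times\mathbb R_+$.*

(c) *If $K$ has height $\alpha$, then $K^\circ$ is dense in $X'$ and has order $\alpha$. If $K$ has height $1+\alpha$, then $(K^\circ)^{(1)}$ and the dual set of $F_K$ have order $\alpha$.*

**Proof.** (a) By the bipolar theorem, the polar of $K^\circ$ in $X''$ is $K$, so its polar in $X$ is $K\cap X$. A second application of that theorem gives the closure.

For a cone in $X'\times\mathbb R$, derivation commutes with taking the section at $s=1$. Indeed, a bounded net $(x'_i,s_i)\to(x',1)$ can eventually be replaced by $(x_i'/s_i,1)$. The derived sets of a cone are cones, and so
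$$(K^\circ)^{(\beta)}=\{x':\ (x',1)\in(\operatorname{epi}\sigma_K)^{(\beta)}\}. \tag{4}$$
The inclusions now follow from Proposition 2.1(c).

(b) The function $(x,t)\mapsto d_{tK}(x)$ is continuous and sublinear on $X\times\mathbb R_+$. It is nonincreasing in $t$ because $0\in K$. Hence $\operatorname{epi}F_K$ is the closed convex cone $\{(x,y,t):t\ge0,\ d_{tK}(x)\le y\}$, and $F_K(0,0)=0$.

It follows that $F_K^*$ takes only the values $0$ and $+\infty$. It vanishes at $(x',-\lambda)$ exactly when $\lambda\ge0$ and
$$\langle x',x\rangle\le t+\lambda d_{tK}(x)\quad\forall x\in X,\ \forall t\ge0.$$
By homogeneity and continuity it suffices to test $t=1$. Such a $\lambda$ therefore exists if and only if $(x',1)\in E(K)$. By (4) and Proposition 2.1(b), this means that $x'\in(K^\circ)^{(1)}$.

(c) By (a), $(K^\circ)^{(\beta)}=X'$ if and only if $K^{[\beta]}=\{0\}$. By (b), the derived set of level $\beta$ of the dual set is $(K^\circ)^{(1+\beta)}\times\mathbb R_+$. $\square$

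**Lemma 2.3.** *Let $T:X_1\to X_2$ be a bounded linear operator, and let $K_i\in\mathcal K(X_i)$ satisfy $T''K_1\subset K_2$. Then $T''K_1^{[\beta]}\subset K_2^{[\beta]}$ for all $\beta$.*

**Proof.** The map $T''$ is weak\* continuous, and $\operatorname{dist}(T''\xi,X_2)\le\|T\|\operatorname{dist}(\xi,X_1)$. This proves the case $\beta=1$. The general case follows by induction. $\square$

## 3. The $S_F$-procedure and the dual values

Let $X$ be nonreflexive. By a theorem of James [5], there are sequences $(e_n)_{n\ge1}$ in $X$ and $(u_k)_{k\ge1}$ in $X'$, bounded in norm by some $b$, such that
$$\langle u_k,e_n\rangle=1\quad(k\le n),\qquad\langle u_k,e_n\rangle=0\quad(k>n).$$
The constructions in [9] and [12] start from a closely related consequence of nonreflexivity.

Let $L\in\mathcal K(X)$ be the closed convex hull in $X''$ of $\{0,e_1,e_2,\dots\}$. Let $\Delta$ be the set of nonincreasing sequences $a=(a_k)_{k\ge1}$ in $[0,1]$. It is compact and metrizable in the product topology. Define
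$$\pi(\xi):=(\langle\xi,u_k\rangle)_{k\ge1}\quad(\xi\in L),\qquad\tau(a):=\lim_ka_k\quad(a\in\Delta).$$
The map $\pi$ is affine and continuous. It maps $L$ onto $\Delta$, because it maps the convex hull of $\{0,e_1,e_2,\dots\}$ onto the set of finitely supported elements of $\Delta$.

**Lemma 3.1.** *For $\xi\in L$ one has $\|\xi\|\le b\langle\xi,u_1\rangle$ and*
$$\frac{\tau(\pi\xi)}{2b}\le\operatorname{dist}(\xi,X)\le b\,\tau(\pi\xi).$$

**Proof.** Write $a=\pi\xi$. The inequality
$$\Big\|\xi-\sum_{n<k}(a_n-a_{n+1})e_n\Big\|\le b\,a_k$$
holds for finite convex combinations of $0$ and the $e_n$. It extends to $L$ by weak\* lower semicontinuity of the norm. Taking $k=1$, and then letting $k\to\infty$, gives the two upper bounds.

Let $u_\infty$ be a cluster point of $(u_k)$ in $X'$. It vanishes on every $e_n$, hence on $L$, so $\langle\xi,u_k-u_\infty\rangle\to\tau(a)$. For $x\in X$, on the other hand, $0$ is a cluster point of $\langle u_k-u_\infty,x\rangle$. Thus $\tau(a)\le2b\|\xi-x\|$. $\square$

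The next proposition is the central construction.

**Proposition 3.2.** *Let $\alpha$ be a countable ordinal and let $(m_\beta)_{\beta\le\alpha}$ be a continuous nonincreasing family in $[0,1]$. There is $K\in\mathcal K(X)$ such that $K\subset L$, $K\cap X=\{0\}$ and*
$$\sigma_{K^{[\beta]}}(u_1)=m_\beta\quad\forall\beta\le\alpha.$$
*For $\beta\le\alpha$, one has $K^{[\beta]}=\{0\}$ if and only if $m_\beta=0$.*

**Proof.** *Step 1: a continuous map into $\Delta$.* Let $\Omega$ be the ordinal interval $[1,\omega^\alpha]$, which is a countable compact metrizable space. Denote its Cantor–Bendixson derivatives by $\Omega_\beta$. For $\beta\le\alpha$, the least element of $\Omega_\beta$ is $\omega^\beta$.

For $i\in\Omega$ put $m(i):=m_\beta$, where $\beta$ is the least ordinal with $i\le\omega^\beta$. The function $m$ is nonincreasing, and it is constant on each clopen interval $(\omega^\beta,\omega^{\beta+1}]$. By the continuity of $(m_\beta)$, it is also continuous at the points $\omega^\gamma$ with $\gamma$ a limit ordinal. So $m$ is continuous on $\Omega$, and $\max_{\Omega_\beta}m=m_\beta$.

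Choose numbers $t_j>0$, $j\in\Omega$, with sum $1$. For each $j$ choose clopen sets $\Omega=U_{j,1}\supset U_{j,2}\supset\cdots$ with intersection $\{j\}$. Define $a:\Omega\to\Delta$ by
$$a(i)_k:=m(i)\sum_{j\in\Omega}t_j\mathbf 1_{U_{j,k}}(i).$$
Each series converges uniformly, so $a$ is continuous. Moreover,
$$a(i)_1=m(i),\qquad\tau(a(i))=m(i)t_i.$$

*Step 2: a derivation in $\Delta$.* For a closed set $\Theta\subset\Omega$ let
$$M(\Theta):=\Big\{\sum_{i\in\Theta}\nu_ia(i):\ \nu_i\ge0,\ \sum_{i\in\Theta}\nu_i\le1\Big\}.$$
This is a continuous affine image of the weak\* compact set of nonnegative measures of mass at most $1$ on $\Theta$. It is therefore compact and convex. By dominated convergence,
$$\tau\Big(\sum_i\nu_ia(i)\Big)=\sum_i\nu_im(i)t_i. \tag{5}$$
For a compact convex set $M\subset\Delta$, put $DM:=\bigcap_{\varepsilon>0}\overline{M\cap[\tau\le\varepsilon]}$. Let $\Theta^d$ be the set of accumulation points of $\Theta$. We claim that
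$$DM(\Theta)=M(\Theta^d). \tag{6}$$

A point $i\in\Theta^d$ is the limit of distinct points $i_n\in\Theta$. Then $a(i_n)\to a(i)$ and $\tau(a(i_n))\le t_{i_n}\to0$, so $a(i)\in DM(\Theta)$. The set $DM(\Theta)$ is closed and convex and contains $0$. It therefore contains $M(\Theta^d)$.

Conversely, an element $c\in DM(\Theta)$ is the limit of a sequence $c^n=\sum_i\nu^n_ia(i)$ in $M(\Theta)$ with $\tau(c^n)\to0$. After passing to a subsequence, the measures $\nu^n$ converge weak\* to some $\nu$, and $c=\sum_i\nu_ia(i)$. If $i$ is isolated in $\Theta$, then $\nu_i^n\to\nu_i$, and (5) gives $\nu_im(i)=0$, that is, $\nu_ia(i)=0$. Hence $c\in M(\Theta^d)$, which proves (6).

*Step 3: lifting to $X''$.* Put $K:=\{\xi\in L:\pi\xi\in M(\Omega)\}$. A continuous map between compact Hausdorff spaces commutes with closures and with decreasing intersections of closed sets. Together with Lemma 3.1, this gives $\pi(H^{[1]})=D(\pi H)$ for every $H\in\mathcal K(X)$ contained in $L$. Applied to the sets of measures in Step 2, it also gives $M(\Omega_\gamma)=\bigcap_{\beta<\gamma}M(\Omega_\beta)$ at limit ordinals $\gamma$. By (6) and induction,
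$$\pi(K^{[\beta]})=M(\Omega_\beta).$$
The maximum of the first coordinate on this set is $m_\beta$, as required. The last assertion of the proposition follows from the norm estimate in Lemma 3.1.

Finally, let $\xi\in K\cap X$. Then $\tau(\pi\xi)=0$ by Lemma 3.1. Formula (5) gives $\pi\xi=0$, and hence $\xi=0$. $\square$

**Theorem 3.3.** *Let $X$ be a nonreflexive Banach space, $\alpha$ a countable ordinal, and $(r_\beta)_{\beta\le\alpha}$ a family of real numbers. The following statements are equivalent:*

(i) *The family $(r_\beta)$ is nondecreasing and continuous.*

(ii) *There are a Banach space $Y$ and $F\in\Gamma(X,Y)$ such that $v_\beta(F)=r_\beta$ for all $\beta\le\alpha$ and $\inf(\mathrm P)=r_\alpha$.*

(iii) *Statement (ii) holds with $F$ of the form (3), where $f$ is continuous and affine, $g$ is convex, $1$-Lipschitz and coercive, and $[g\le0]=\{0\}$.*

**Proof.** The implications (iii)⇒(ii)⇒(i) follow from the definitions.

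Assume (i). Put $c:=1+r_\alpha-r_0$, $m_0:=1$ and $m_{1+\beta}:=(r_\alpha-r_\beta)/c$ for $\beta\le\alpha$. Apply Proposition 3.2 to this family, which is indexed by the ordinals up to $1+\alpha$. With the resulting set $K$, define
$$f(x):=r_\alpha-c\langle u_1,x\rangle,\qquad g:=d_K.$$
Since $K$ is bounded, convex and norm closed, $g$ has the stated properties, and $[g\le0]=K\cap X=\{0\}$. In particular $\inf(\mathrm P)=r_\alpha$.

By (3), $\mathcal F^\#=E(K)-(cu_1,r_\alpha)$. Derivation commutes with translations, so
$$(0,-r)\in(\mathcal F^\#)^{(\beta)}\iff(cu_1,r_\alpha-r)\in E(K)^{(\beta)}.$$
By Proposition 2.1, $E(K)^{(\beta)}$ represents $K^{[1+\beta]}$. Therefore $v_\beta(F)=r_\alpha-c\,m_{1+\beta}=r_\beta$. $\square$

We deduce how far the closedness criterion of [14] can be relaxed.

**Corollary 3.4.** *Let $X$ be any Banach space and let $1\le\alpha<\omega_1$. The following statements are equivalent:*

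(i) *$X$ is reflexive.*

(ii) *For every Banach space $Y$ and every $F\in\Gamma(X,Y)$, the $S_F$-procedure is valid if and only if $\mathcal F^\#$ is $\alpha$-closed regarding $\{(0,0)\}$.*

(iii) *The equivalence in (ii) holds for every $F$ of the form (3) with $f$ continuous affine and $g$ Lipschitz convex.*

**Proof.** If $X$ is reflexive, the $w^*$-closure of $\mathcal F^\#$ is its norm closure, so it equals $(\mathcal F^\#)^{(\alpha)}$. Thus (i)⇒(ii) is [14], Theorem 4.1. The implication (ii)⇒(iii) is clear.

If $X$ is not reflexive, apply Theorem 3.3 with $r_\beta=-1$ for $\beta\le\alpha$ and $r_{\alpha+1}=1$. Then $(0,0)\notin(\mathcal F^\#)^{(\alpha)}$, so $\mathcal F^\#$ is $\alpha$-closed regarding that point. Yet (1) holds and (2) fails, so (iii) is false. $\square$

## 4. The order of the dual set

A single point can enter the chain of derived sets only at level $0$ or at a successor level. The order of $\mathcal F^\#$ concerns all points at once, that is, all continuous affine minorants of $F(\cdot,0)$. It can be a limit ordinal.

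**Theorem 4.1.** *Let $X$ be a nonreflexive Banach space and $\alpha$ any countable ordinal.*

(a) *There is a $w^*$-dense convex body in $X'$ of order exactly $\alpha$.*

(b) *There is a sublinear $F\in\Gamma(X,\mathbb R)$ whose dual set has order exactly $\alpha$.*

**Proof.** By Corollary 2.2(c), it suffices to show that every countable $\alpha$ is the height of an element of $\mathcal K(X)$. For $\alpha=0$ take $\{0\}$. Otherwise choose numbers $p_\gamma>0$, $\gamma<\alpha$, with sum $1$, and put
$$m_\beta:=\sum_{\beta\le\gamma<\alpha}p_\gamma\qquad(\beta\le\alpha).$$
This family is continuous and nonincreasing, and it vanishes only at $\beta=\alpha$. The set given by Proposition 3.2 therefore has height $\alpha$. $\square$

**Remark 4.2.** For a subspace, a countable limit order is excluded by Baire's theorem. Some earlier derived set would have nonempty norm interior relative to the closure, and being a subspace it would equal the closure. For the bodies above, having an interior gives no such conclusion. When $\alpha=\omega$, every $(K^\circ)^{(n)}$ is a proper subset of $X'$, but it contains the open ball of radius $1/(bm_n)$, and these radii tend to infinity.

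## 5. S-procedure in nonseparable spaces

We begin with two constructions that give uncountable orders.

**Proposition 5.1.** *If $X$ is nonreflexive and $X'$ is not $w^*$-separable, there is $K\in\mathcal K(X)$ such that $K^\circ$ has order at least $\omega_1$.*

**Proof.** We keep the notation of Section 3. No countable subset of $X'$ separates the points of $X$. Hence the common kernel of countably many functionals is always nonseparable. We can therefore choose, recursively for $\alpha<\omega_1$:

- a unit vector $z_\alpha\in X$ that is annihilated by all $u_k$ and by all $w_\beta$ with $\beta<\alpha$, and that lies outside the norm closed span of $\{e_n:n\ge1\}\cup\{z_\beta:\beta<\alpha\}$;
- a functional $w_\alpha\in X'$ that vanishes on this span and satisfies $\langle w_\alpha,z_\alpha\rangle=1$.

Then $w_\alpha$ vanishes on $L$ and at every $z_\beta$ with $\beta\ne\alpha$.

By Proposition 3.2, there are sets $K_\alpha\subset L$ in $\mathcal K(X)$ with $K_\alpha\cap X=\{0\}$ and $\sigma_{K_\alpha^{[\alpha]}}(u_1)=1$. Put $T_\alpha x:=x+\langle u_1,x\rangle z_\alpha$, and let $K$ be the closed convex hull of the bounded set $\bigcup_{\alpha<\omega_1} T_\alpha''K_\alpha$. Lemma 2.3 gives $\sigma_{K^{[\alpha]}}(w_\alpha)\ge1$. Hence $2w_\alpha\notin(K^\circ)^{(\alpha)}$, by Corollary 2.2(a).

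It remains to prove that $w_\alpha$ vanishes on $K\cap X$, since $2w_\alpha$ then belongs to the closure of $K^\circ$. Any $x\in K\cap X$ can be written as
$$x=\theta\big(\eta+\langle\eta,u_1\rangle z_\alpha\big)+(1-\theta)(\zeta+\rho),$$
where $\theta\in[0,1]$, $\eta\in K_\alpha$, $\zeta\in L$, and $\rho$ lies in the closed convex hull in $X''$ of $\{0\}\cup\{z_\beta:\beta\neq\alpha\}$. The functionals $u_k$ and their cluster point $u_\infty$ vanish at all $z_\beta$, hence at $\rho$. Thus
$$\langle u_k-u_\infty,x\rangle\longrightarrow\theta\,\tau(\pi\eta)+(1-\theta)\,\tau(\pi\zeta).$$
This limit is $0$ because $x\in X$. So either $\theta=0$, or $\eta\in K_\alpha\cap X=\{0\}$ by Lemma 3.1. In both cases $\langle w_\alpha,x\rangle=\theta\langle\eta,u_1\rangle=0$. $\square$

**Proposition 5.2.** *Let $\kappa$ be an infinite cardinal. Every ordinal less than $\kappa^+$ is the height of some $K\in\mathcal K(X_0)$, for a suitable Banach space $X_0$ of density at most $\kappa$.*

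**Proof.** We identify $\ell_1(I)''$ with the space of bounded finitely additive measures on $I$. By induction on $\alpha<\kappa^+$, we construct a set $I_\alpha$ of cardinality at most $\kappa$ and a set $K_\alpha\in\mathcal K(\ell_1(I_\alpha))$ of nonnegative measures of mass at most $1$, such that
$$K_\alpha^{[\alpha]}\text{ contains a measure of mass }1,\qquad K_\alpha^{[\alpha+1]}=\{0\}. \tag{7}$$
We shall use the following fact. If $\mu\ge0$ vanishes on singletons, then $\operatorname{dist}(\mu,\ell_1(I))=\|\mu\|$, as one sees by evaluating on cofinite sets.

For $\alpha=0$, take $I_0=\mathbb N$ and $K_0=[0,1]\mu$, where $\mu$ is the measure defined by a free ultrafilter.

Let $\alpha>0$. For each $\beta<\alpha$ and each $n\ge1$, take a copy $I_{\beta,n}$ of $I_\beta$ and one further point $p_{\beta,n}$. Let $I_\alpha$ be the disjoint union of all these copies and points. Define $J_{\beta,n}:\ell_1(I_\beta)\to\ell_1(I_\alpha)$ by
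$$J_{\beta,n}z:=\frac1n\,(\text{the copy of }z\text{ on }I_{\beta,n})+\Big(1-\frac1n\Big)\Big(\sum_iz_i\Big)\mathbf 1_{\{p_{\beta,n}\}}.$$
The second adjoint of this operator preserves positivity and mass. Let $K_\alpha$ be the closed convex hull of the union of the sets $J_{\beta,n}''K_\beta$.

For $\beta<\alpha$ choose $\mu_\beta\in K_\beta^{[\beta]}$ of mass $1$. By Lemma 2.3, $J''_{\beta,n}\mu_\beta\in K_\alpha^{[\beta]}$. This measure has mass $1$ and lies within $1/n$ of $\ell_1(I_\alpha)$. A cluster point as $n\to\infty$ is therefore a measure of mass $1$ in $K_\alpha^{[\beta+1]}$. By compactness, $K_\alpha^{[\alpha]}=\bigcap_{\beta<\alpha}K_\alpha^{[\beta+1]}$ contains such a measure.

Next, let $R_{\beta,n}:\ell_1(I_\alpha)\to\ell_1(I_\beta)$ be $n$ times the restriction to $I_{\beta,n}$. Then $R_{\beta,n}''K_\alpha\subset K_\beta$, so Lemma 2.3 gives
$$R''_{\beta,n}K_\alpha^{[\alpha]}\subset K_\beta^{[\alpha]}=\{0\}.$$
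Moreover, every $\mu\in K_\alpha$ satisfies $\mu(\{p_{\beta,n}\})=(n-1)\mu(I_{\beta,n})$. The elements of $K_\alpha^{[\alpha]}$ thus vanish on all singletons. By the fact above, $K_\alpha^{[\alpha+1]}=\{0\}$. This proves (7) and provides all successor heights.

For a limit ordinal $\alpha<\kappa^+$, let $X_0$ be the $c_0$-sum of the spaces $\ell_1(I_\beta)$, $\beta<\alpha$. Let $K$ be the closed convex hull in $X_0''$ of the union of the canonical copies of the $K_\beta$. The second adjoints of the coordinate projections map $K$ into the respective $K_\beta$, and they separate the points of $X_0''$. Lemma 2.3 and (7) give $K^{[\alpha]}=\{0\}$. The same lemma, applied to the coordinate injections, gives $K^{[\beta]}\neq\{0\}$ for $\beta<\alpha$. Finally, $\{0\}$ has height $0$. $\square$

A Banach space has *Corson's property* (C) if every family of closed convex subsets with the countable intersection property has nonempty intersection. We use two results of Pol [10]:

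- $X$ has (C) if and only if every point in the closure of a bounded set $A\subset X'$ lies in the closed convex hull of a countable subset of $A$.
- Property (C) is a three-space property. In particular it passes from $X$ to $X\times\mathbb R$.

Every nonseparable weakly compactly generated space has (C), and its dual is not $w^*$-separable (see [1], [3]).

**Theorem 5.3.** *Let $X$ be a nonreflexive Banach space of density $\kappa$. In each of the following cases, the orders of the convex subsets of $X'$, and also the orders of the dual sets of the functions in $\Gamma(X,\mathbb R)$, are exactly the ordinals indicated.*

(a) *If $X$ is separable: all $\alpha<\omega_1$.*

(b) *If $X$ has* (C) *and $X'$ is not $w^*$-separable: all $\alpha\le\omega_1$.*

(c) *If $X$ contains an isomorphic copy of $\ell_1(\kappa)$: all $\alpha<\kappa^+$.*

**Proof.** We first recall the standard arguments for the upper bounds. Let $A$ be a convex subset of $X'$ or of $X'\times\mathbb R$.

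Each ball $nB$ has topological weight at most $\kappa$. So $A^{(\kappa^+)}\cap nB$ has a dense subset of cardinality at most $\kappa$. Since $\kappa^+$ is regular, these subsets all lie in one set $A^{(\beta)}$ with $\beta<\kappa^+$. Then $A^{(\kappa^+)}=A^{(\beta+1)}$, and the order of $A$ is less than $\kappa^+$.

Under (C), a point in the closure of $A^{(\omega_1)}\cap nB$ lies in the closed convex hull of a countable subset. That subset is contained in a convex set $A^{(\beta)}\cap nB$ with $\beta<\omega_1$, so the point belongs to $A^{(\beta+1)}$. The order of $A$ is therefore at most $\omega_1$.

Theorem 4.1 now gives (a) and the countable orders in (b). In case (b), the set $K^\circ$ of Proposition 5.1 has order $\omega_1$. So does the dual set $(K^\circ)^{(1)}\times\mathbb R_+$ of $F_K$.

For (c), let $\alpha<\kappa^+$. By Proposition 5.2, choose $K\in\mathcal K(X_0)$ of height $1+\alpha$, with $X_0$ of density at most $\kappa$. Then $A:=(K^\circ)^{(1)}$ has order $\alpha$. Let $Z\subset X$ be isomorphic to $\ell_1(\kappa)$. There is a bounded linear surjection $q:Z\to X_0$. Define
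$$F(x,y):=F_K(qx,y)\ \text{ if }x\in Z,\qquad F(x,y):=+\infty\ \text{ otherwise.}$$
Then $F\in\Gamma(X,\mathbb R)$. Since the range of $q'$ is the annihilator of $\ker q$, we have $\mathcal F^\#=R^{-1}(q'A)\times\mathbb R_+$, where $R:X'\to Z'$ is the restriction map.

The operation $C\mapsto R^{-1}(q'C)$ is injective on subsets of $X_0'$. We check that it commutes with derivation, and hence preserves orders. For $q'$ this holds because $q'$ is an embedding for both the norm and the weak\* topologies, with weak\* closed range.

For $R^{-1}$, one inclusion follows from the continuity of $R$. For the other, suppose that a bounded net in $Z'$ converges to $Rx'$. Lift it to a bounded net in $X'$ by the Hahn–Banach theorem, and pass to a subnet with a limit $\tilde x'$. Adding $x'-\tilde x'\in\ker R$ gives a bounded lift that converges to $x'$. Thus $R^{-1}(q'A)$ and $\mathcal F^\#$ have order $\alpha$. $\square$

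**Corollary 5.4.** *Consider the least ordinal $\alpha$ such that, for all $Y$ and all $F\in\Gamma(X,Y)$, the $\alpha$-closedness of $\mathcal F^\#$ regarding $\{(0,0)\}$ implies the validity of the $S_F$-procedure. It equals $\omega_1$ in cases* (a) *and* (b) *of Theorem 5.3, and $\kappa^+$ in case* (c).

**Proof.** The upper bounds in the preceding proof hold for every convex subset of $X'\times\mathbb R$, so the stated ordinal has the property. For a smaller $\alpha$, choose $F$ whose dual set has order greater than $\alpha$. Take $(x',s)\in\overline{\mathcal F^\#}\setminus(\mathcal F^\#)^{(\alpha)}$. The function $F(x,y)-\langle x',x\rangle+s$ has dual set $\mathcal F^\#-(x',s)$, which is $\alpha$-closed regarding $\{(0,0)\}$. This function satisfies (1) but not (2). $\square$

For example, $\ell_\infty$ and $L^\infty[0,1]$ have density $\mathfrak c=2^{\aleph_0}$ and contain $\ell_1(\mathfrak c)$ (see [11]). For these spaces the ordinal in Corollary 5.4 is $\mathfrak c^+$.

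**Remark 5.5.** We have not determined the orders for every nonseparable space. Nonseparability alone does not ensure an uncountable order, at least under the continuum hypothesis.

Indeed, suppose that $X$ is hereditarily Lindelöf in its weak topology, and let $A\subset X'$ be convex. For $n\ge1$ and rational $r$, the weakly open sets
$$\{x\in X:\ \langle x',x\rangle>r\text{ for some }x'\in A^{(\beta)}\cap nB\},\qquad\beta<\omega_1,$$
increase with $\beta$, so they are eventually constant. By separation, the closures of the sets $A^{(\beta)}\cap nB$ are eventually constant as well. Hence $A$ has countable order. Under the continuum hypothesis, Kunen's space (see [7]) is a nonseparable nonreflexive space with this property.
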